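# Repeated Importance Weighting for Federated Learning with Correlated Participation: A Sharp Harmonic Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Importance weighting removes the bias caused by correlated client participation, but it can inflate the variance of the aggregated gradient. We determine how large this cost is and how quickly it falls when the weighting step is repeated. We consider FedSGD with a constant step size, i.i.d. active sets of at most $N$ clients, and gradient errors that may be correlated across clients. Even with exact weights, the scheme of Harrak et al. can need $\Theta(N)$ times as many rounds as the best unbiased nonnegative weighting. Repeating its weighting step $k$ times and averaging reduces this factor to at most a constant times $N^{H_k/k}$, where $H_k=1+\frac12+\dots+\frac1k$. When the number of clients is unrestricted, this exponent is sharp for every $k$. In the worst case, $\Theta(\log N\log\log N)$ repetitions are necessary and sufficient to come within a constant factor of the best weighting.

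*Federated Learning, Correlated Activity, Importance Weighting, Sinkhorn Algorithm*

## I. Introduction

In event-driven sensing, one event may activate a single device while another activates a whole region. A server that averages the updates it receives then gives little influence to clients that are usually active in large groups. Harrak et al. [1] correct this bias by dividing each client's contribution by its average share of the aggregate. They obtain an $\tilde O(1/\sqrt T)$ rate for FedSGD after $T$ rounds.

Many weightings remove the bias, however, and they differ in variance. A client that is usually active in a crowd receives a large importance weight. In the rare rounds where it is active alone, that weight produces a very large update.

In this paper, we measure how far the scheme in [1] is from the best unbiased nonnegative weighting. We assume that active sets are i.i.d. and contain at most $N$ clients, and we allow gradient errors to be correlated across clients. The worst-case round complexity of FedSGD is then proportional to a *variance factor* of the weighting. For the scheme in [1], this factor is at most $N$ times the optimum, and this order is attained.

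The scheme is the first step of Sinkhorn's matrix scaling algorithm, so it can be repeated. Our main result is that averaging $k$ passes brings the variance factor within $N^{H_k/k}$ of the optimum for every participation law. The exponents are

$$1,\quad \tfrac34,\quad \tfrac{11}{18},\quad \tfrac{25}{48},\quad\dots$$

We construct laws showing that each exponent is exact, even if every client uses its own mixture of the passes. The upper bound persists, up to a constant, when the passes use enough sampled active sets in place of the true law. Finally, no rule built from $k$ passes of anonymous client statistics has an exponent below $1/k$.

### A. Related Work

Weighting schemes for unequal participation are analyzed in [1]–[4]. The closest work in federated learning is FedAVOT [5], which already applies Sinkhorn scaling [6] to clients and active sets, with the same initialization. Its guarantee requires a known law satisfying Hall's condition, which is the case $V^*=1$ below. It concerns the limit of the scaling. We impose no such condition and treat every finite number of passes.

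Sinkhorn's algorithm has $O(1/k)$ bounds in relative entropy for scalable matrices [7], [8], and additive bounds of this kind for nonscalable matrices [9]. Wang [10] gives the sharp asymptotic order of the marginal error for asymptotically scalable problems. These results do not bound a second moment relative to its optimum, since a rare large update can have little entropy and a large second moment.

Minimizing the variance factor is an instance of Fujishige's quadratic program [11]. Chan and Xue [12] obtain multiplicative guarantees for its solution through proportional response, which is the same iteration. Their iteration counts depend on the size and weights of the instance. Other distributed algorithms reach a constant ratio in a number of rounds polylogarithmic in the graph size [13], which here counts all possible active sets. Our bound depends only on $N$ and $k$. To our knowledge, neither this bound nor the matching examples were known.

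## II. System Model

### A. Federated Learning

A server and $M$ clients seek a stationary point of $F=\frac1M\sum_{m=1}^MF_m$. In round $t$, each client $m$ in the active set $\mathcal M_t$ sends a stochastic gradient $g_{t,m}$.

**Assumption 1.** *The objective $F$ is $\beta$-smooth and $F(w_0)-\inf F\le\Delta$. Conditionally on the past and on $\mathcal M_t$, each active client satisfies*

$$\mathbb E[g_{t,m}]=\nabla F_m(w_{t-1}),\qquad \mathbb E\|g_{t,m}-\nabla F(w_{t-1})\|^2\le\sigma^2 .$$

The parameter $\sigma$ covers both noise and heterogeneity, and replaces the gradient and variance bounds in [1]. As in [1], errors need not be independent across clients, which may be observing the same event.

### B. Client Participation

Each $\mathcal M_t$ is drawn from a law $P$, independently of the past. We write $\mathcal M$ for a generic draw. Let $\mathcal P_N$ be the set of laws, on any number of clients, for which $|\mathcal M|\le N$ and every client is active with positive probability.

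A *weighting* $q$ assigns a number $q_m(S)\ge0$ to each client $m$ and set $S$, with $q_m(S)=0$ for $m\notin S$. The server computes

$$w_t=w_{t-1}-\eta\sum_{m\in\mathcal M_t}q_m(\mathcal M_t)\,g_{t,m}.\tag{1}$$

The weighting is *unbiased* if $\mathbb E[q_m(\mathcal M)]=1/M$ for every $m$. Its *variance factor* is

$$V(q)=\mathbb E\Big[\Big(\sum_mq_m(\mathcal M)\Big)^2\Big].$$

We denote by $V^*\ge1$ the minimum of $V(q)$ over unbiased weightings.

## III. Convergence Analysis

We first check, by standard arguments, that $V(q)$ determines the speed of FedSGD. All theorems are proved in the Appendix. Define

$$\mathcal R_T(q)=\inf_{\eta>0}\ \sup\ \frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_{t-1})\|^2,$$

where the supremum is over problems satisfying Assumption 1.

**Theorem 1.** *Let $q$ be unbiased and $T\ge V(q)\max\{16\beta\Delta/\sigma^2,\ \sigma^2/(16\beta\Delta)\}$. Then*

$$\frac\sigma8\sqrt{\frac{\beta\Delta V(q)}T}\le\mathcal R_T(q)\le8\sigma\sqrt{\frac{\beta\Delta V(q)}T}.$$

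For small $\varepsilon$, reaching error $\varepsilon^2$ therefore takes $\Theta(\beta\Delta\sigma^2V(q)/\varepsilon^4)$ rounds. Up to absolute constants, $V(q)/V^*$ is the slowdown caused by choosing $q$.

## IV. Bias Mitigation

Give each client the score $a_m^{(0)}=1$. In pass $j=0,1,\dots$, define

$$B_j(S)=\sum_{m\in S}a_m^{(j)},\qquad Z_m^{(j)}(S)=\frac{\mathbf 1\{m\in S\}\,a_m^{(j)}}{B_j(S)},$$

$$c_m^{(j)}=\mathbb E[Z_m^{(j)}(\mathcal M)],\qquad a_m^{(j+1)}=\frac{a_m^{(j)}}{Mc_m^{(j)}},\tag{2}$$

with $Z_m^{(j)}(\emptyset)=0$. Each pass yields an unbiased weighting $q_m^{(j)}=Z_m^{(j)}/(Mc_m^{(j)})$. We combine the first $k$ passes into

$$\bar q_m^{(k)}=\frac{\sum_{j<k}Z_m^{(j)}}{M\sum_{j<k}c_m^{(j)}}.\tag{3}$$

This weighting is unbiased and requires $O(kM)$ stored numbers. For $k=1$, it is the scheme in [1] with exact weights.

**Theorem 2.** *For every $P\in\mathcal P_N$ and $k\ge1$,*

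$$V(\bar q^{(k)})\le N^{H_k/k}\,V^*.$$

The ratio has no hidden constant. It does not depend on the number of clients or on how rarely they participate.

When $P$ is unknown, the server spends $n_0$ fresh rounds on each pass before training. It replaces $c_m^{(j)}$, in the score update and in (3), by the sample mean $\hat c_m^{(j)}$ of $Z_m^{(j)}$. Call the resulting weighting $\hat q$, and set

$$\hat c_m=\frac1k\sum_{j<k}\hat c_m^{(j)},\qquad \hat V=\frac54\sum_m\frac1{M^2\hat c_m},\qquad c_{\min}=\min_mc_m^{(0)}.$$

**Theorem 3.** *Suppose that Assumption 1 holds, $P\in\mathcal P_N$ and $0<\alpha<1$. Let*

$$n_0\ge\frac{150k^2\ln(2Mk/\alpha)}{c_{\min}},\qquad T\ge\frac{25\beta\Delta N^{H_k/k}V^*}{\sigma^2}.$$

*With probability at least $1-\alpha$ over the $kn_0$ estimation rounds, $\hat q$ is well defined, and $T$ rounds of (1) with $\hat q$ and $\eta=\sqrt{\Delta/(\beta\hat V\sigma^2T)}$ satisfy*

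$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_{t-1})\|^2\le10\sigma\sqrt{\frac{\beta\Delta N^{H_k/k}V^*}T}+\frac{38\sigma^2\ln(2Mk/\alpha)}{n_0c_{\min}}.$$

With $n_0=\lceil T/k\rceil$, estimation roughly doubles the number of rounds. The smallest effective weight $c_{\min}$ then appears in the bound only in a term of order $1/T$.

## V. Lower Bounds

We begin with one pass. Take two groups $\mathcal A$ and $\mathcal B$ of $N-1$ clients each. In every round, one uniformly chosen client of $\mathcal A$ is active. With probability $1/N$ it is alone, and otherwise all of $\mathcal B$ joins it.

More than half of $c_m^{(0)}$ for $m\in\mathcal A$ comes from the rounds in which $m$ is alone. These rounds thus carry expected total weight at least $1/4$, so $V(q^{(0)})\ge N/16$. Using only the other rounds gives $V^*\le2$. The scheme in [1] can therefore be improved by a factor proportional to the number of clients.

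For general $k$, let $\mathcal Q_k$ contain all weightings in which each $q_m$ is a convex combination of $q_m^{(0)},\dots,q_m^{(k-1)}$. The coefficients may depend on $m$ and $P$. This class includes both (3) and the last pass. Define

$$\rho_k(N)=\sup_{P\in\mathcal P_N}\ \min_{q\in\mathcal Q_k}\frac{V(q)}{V^*}.$$

**Theorem 4.** *Let $1\le r\le k$, $N\ge2r$ and $\Lambda=16r^2\min\{2^r,\ r\log_2N\}$. Then*

$$\rho_k(N)\ge\frac1{36}\big(N^{H_r}\Lambda^{-r}\big)^{1/k}.$$

**Corollary 1.**

1. *For each fixed $k$, $\rho_k(N)=\Theta(N^{H_k/k})$.*
2. *For fixed $u>0$ and $k=\lceil u^{-1}\ln N\ln\ln N\rceil$, as $N\to\infty$,*
$$e^u/36-o(1)\le\rho_k(N)\le e^u+o(1).$$
3. *For each fixed $C>1$, the least $k$ with $\rho_k(N)\le C$ is $\Theta(\log N\log\log N)$.*

*Proof.* The upper bounds follow from Theorem 2. For the first lower bound, take $r=k$. For the second, take $r=\lfloor\ln N/\ln\ln N\rfloor$. Then $H_r\sim H_k\sim\ln\ln N$ and $r\ln\Lambda=O(\ln N)=o(k)$. The third statement follows from the second because $\rho_k$ is nonincreasing in $k$. ∎

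The examples explain the harmonic number. A target group competes with a crowd whose total score is initially of order $N$. The $j$th score update raises that total by a further factor of order $N^{1/(j+1)}$. The target must overcome a total factor of order $N^{H_k}$ within $k$ passes.

Theorem 4 concerns the iteration (2). To cover other procedures, we let each pass record everything that a client can observe anonymously. All clients start with the same label $\ell_0$. Let $O_j(S)$ be the multiset of labels $\ell_j(m)$ for $m\in S$, and define

$$\ell_{j+1}(m)=\Big(\ell_j(m),\ o\mapsto\Pr\big(m\in\mathcal M,\ O_j(\mathcal M)=o\big)\Big).$$

A weighting has *depth $k$* if $q_m(S)$, for $m\in S$, is a function of $\ell_k(m)$ and $O_{k-1}(S)$. The function may depend on $P$. Since $a_m^{(j)}$ is determined by $\ell_j(m)$, the weighting (3) has depth $k$. Depth one also includes weighting by inverse activity probabilities.

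**Theorem 5.** *Let $N=R^k$ for an integer $R\ge3k^2$. There is a law on $(k+1)N$ clients, with exactly $N$ active in each round, for which every unbiased weighting of depth $k$ satisfies*

$$V(q)\ge\frac{N^{1/k}}{64k^4}\,V^*.$$

The proof follows the indistinguishability approach of Kuhn, Moscibroda and Wattenhofer [14]. It shows that the linear loss of [1] is unavoidable at depth one. At depth $k$, another rule could improve the exponent in Theorem 2 by a factor of at most $H_k$.

## VI. Conclusion

Removing participation bias in one weighting step can slow FedSGD by a factor proportional to the largest active set. Repeating the step and averaging reduces the worst-case variance ratio to $N^{H_k/k}$, and no client-wise mixture of the same passes has a smaller exponent. A constant ratio takes $\Theta(\log N\log\log N)$ passes, which can be run on sampled active sets.

## References

[1] O. Harrak, M. Egan, C. Goursaud, M. L. Alberi Morel and A. Conte, "Bias mitigation for federated learning with spatially correlated participation," hal-05265910, 2025.

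[2] S. Wang and M. Ji, "A lightweight method for tackling unknown participation statistics in federated averaging," in *ICLR*, 2024.

[3] A. Rodio et al., "Federated learning under heterogeneous and correlated client availability," in *IEEE INFOCOM*, 2023.

[4] Z. Sun et al., "Debiasing federated learning with correlated client participation," 2025.

[5] H. Rahimi and D. Kalogerias, "FedAVOT: Exact distribution alignment in federated learning via masked optimal transport," arXiv:2509.14444.

[6] R. Sinkhorn and P. Knopp, "Concerning nonnegative matrices and doubly stochastic matrices," *Pacific Journal of Mathematics*, 1967.

[7] D. Chakrabarty and S. Khanna, "Better and simpler error analysis of the Sinkhorn–Knopp algorithm for matrix scaling," *Mathematical Programming*, 2021.

[8] F. Léger, "A gradient descent perspective on Sinkhorn," *Applied Mathematics and Optimization*, 2021.

[9] K. Hayashi, H. Hirai and K. Sakabe, "Finding Hall blockers by matrix scaling," arXiv:2204.07425.

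[10] G. Wang, "Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis," arXiv:2606.28973.

[11] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Mathematics of Operations Research*, 1980.

[12] T-H. H. Chan and Q. Xue, "Symmetric splendor: Unraveling universally closest refinements and Fisher market equilibrium through density-friendly decomposition," arXiv:2406.17964.

[13] S. Assadi, A. Bernstein and Z. Langley, "Improved bounds for distributed load balancing," arXiv:2008.04148.

[14] F. Kuhn, T. Moscibroda and R. Wattenhofer, "Local computation: Lower and upper bounds," *Journal of the ACM*, 2016.

## APPENDIX

### A. Preliminaries

Expectations involving $B_j$ are taken over nonempty active sets only.

**Lemma 1.** *There are functions $Z_m^*(S)\ge0$, vanishing for $m\notin S$, such that $\sum_mZ_m^*\le1$ and the means $c_m^*=\mathbb E[Z_m^*]$ satisfy $\sum_m1/(M^2c_m^*)\le V^*$.*

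*Proof.* Let $q^*$ attain $V^*$. Put $L=\sum_mq_m^*$ and $Z_m^*=q_m^*/L$, with $0/0=0$. By Cauchy–Schwarz,

$$M^{-2}=(\mathbb E[Z_m^*L])^2\le c_m^*\,\mathbb E[Z_m^*L^2].$$

Divide by $c_m^*$ and sum over $m$. ∎

**Lemma 2.** *Suppose that Assumption 1 holds, $V(q)\le V$, and $|M\mathbb E[q_m]-1|\le\tau\le1/4$ for all $m$. If $T\ge16\beta\Delta V/\sigma^2$ and $\eta=\sqrt{\Delta/(\beta V\sigma^2T)}$, then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_{t-1})\|^2\le8\sigma\sqrt{\beta\Delta V/T}+4\tau^2\sigma^2 .$$

*Proof.* Condition on the past and write $G=\|\nabla F(w_{t-1})\|$. Jensen's inequality gives $\|\nabla F_m(w_{t-1})\|\le G+\sigma$, so the aggregate in (1) has bias at most $\tau(G+\sigma)$. By Cauchy–Schwarz, its second moment is at most $2V(G^2+\sigma^2)$. Smoothness gives

$$\begin{aligned}\mathbb E[F(w_t)]-F(w_{t-1})&\le-\eta G^2+\eta\tau G(G+\sigma)+\beta\eta^2V(G^2+\sigma^2)\\&\le-\tfrac\eta4G^2+\eta\tau^2\sigma^2+\beta\eta^2V\sigma^2.\end{aligned}$$

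The last step uses $\tau\le1/4$, $\beta\eta V\le1/4$ and $\tau G\sigma\le G^2/4+\tau^2\sigma^2$. Taking full expectations and summing over $t$ proves the claim. ∎

### B. Proof of Theorem 1

The upper bound is Lemma 2 with $\tau=0$. For the lower bound, put $V=V(q)$, $L=\sum_mq_m(\mathcal M)$ and

$$\eta_0=\sqrt{\frac\Delta{\beta V\sigma^2T}},\qquad\varepsilon^2=\sigma\sqrt{\frac{\beta\Delta V}T}=\frac\Delta{\eta_0T}=\beta\eta_0V\sigma^2 .$$

We have $\mathbb E[L]=1$, and the condition on $T$ gives $\varepsilon^2\le4\beta\Delta$. Both instances below have $F_m=F$ on $\mathbb R$.

*Case $\eta\ge\eta_0$.* Take $F(w)=\beta w^2/2$ and $g_{t,m}=\beta w_{t-1}+\sigma\xi_t$, where the $\xi_t$ are independent uniform signs shared by all clients. Start from $w_0^2=s:=\varepsilon^2/(2\beta^2)$, so the initial gap is at most $\Delta$. If $\mathbb E[w_{t-1}^2]\ge s$, then

$$\mathbb E[w_t^2]\ge\mathbb E[(1-\eta\beta L)^2]\,s+\eta^2V\sigma^2\ge s-2\eta\beta s+\eta^2V\sigma^2\ge s.$$

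Hence $\mathbb E[F'(w_t)^2]\ge\varepsilon^2/2$ for all $t$.

*Case $\eta<\eta_0$.* Use exact gradients and $w_0=0$. Let $F'=-\varepsilon/2$ up to $z=\eta_0T\varepsilon$. Beyond $z$, let $F'$ rise with slope $\beta$ to zero and remain there. The initial gap is $\Delta/2+\varepsilon^2/(8\beta)\le\Delta$. The iterates are nonnegative, and $\mathbb E[w_t]\le z/2$ for $t\le T$. Markov's inequality gives $\Pr(w_t\le z)\ge1/2$, so $\mathbb E[F'(w_t)^2]\ge\varepsilon^2/8$. ∎

### C. Proof of Theorem 2

We allow inexact passes, as needed for Theorem 3. Suppose that, for some $\kappa\ge1$ and all $j<k$,

$$a_m^{(j+1)}=\frac{a_m^{(j)}}{M\hat c_m^{(j)}},\qquad\kappa^{-1}\le\frac{\hat c_m^{(j)}}{c_m^{(j)}}\le\kappa,$$

where $c_m^{(j)}$ is the true mean share under the current scores. We show that

$$V(\hat q)\le\kappa\sum_m\frac1{M^2\hat c_m}\le\kappa^2N^{H_k/k}V^*.\tag{4}$$

Theorem 2 is the case $\kappa=1$.

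For $1\le j\le k$, the update implies

$$\frac1M\,\kappa^{-1}\le a_m^{(j)}\,\mathbb E\Big[\frac{\mathbf 1\{m\in\mathcal M\}}{B_{j-1}}\Big]\le\frac\kappa M.\tag{5}$$

We track two moments whose orders decrease with the pass:

$$A_j=\frac1M\sum_m\big(a_m^{(j)}\big)^{1/j},\qquad Y_j=\big(\mathbb E[B_j^{2/j}]\big)^{j/2}.$$

Set $Y_0=N$, so that $B_0\le Y_0$.

*Step 1: comparison with the optimum.* We claim that

$$A_j^j\le\kappa\,(V^*)^{(j+1)/2}\,Y_{j-1}.\tag{6}$$

Take $Z^*$ from Lemma 1. Since $Z_m^*\le\mathbf 1\{m\in\mathcal M\}$, (5) gives

$$a_m^{(j)}\le\frac{\kappa}{M\,\mathbb E[Z_m^*/B_{j-1}]}.$$

For $j=1$, this is at most $\kappa N/(Mc_m^*)$, and (6) follows from Lemma 1.

For $j\ge2$, put $\psi_m=\mathbb E[Z_m^*B_{j-1}^{2/(j-1)}]$. Under the probability measure $Z_m^*\,dP/c_m^*$, the harmonic mean of $B_{j-1}$ is at most its power mean of order $2/(j-1)$. That is,

$$\frac{c_m^*}{\mathbb E[Z_m^*/B_{j-1}]}\le\Big(\frac{\psi_m}{c_m^*}\Big)^{(j-1)/2}.$$

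Consequently,

$$\frac1M\big(a_m^{(j)}\big)^{1/j}\le\kappa^{1/j}\Big(\frac1{M^2c_m^*}\Big)^{\frac{j+1}{2j}}\psi_m^{\frac{j-1}{2j}}.$$

The last two exponents sum to one. Sum over $m$ and apply Hölder's inequality. Lemma 1 and $\sum_m\psi_m\le Y_{j-1}^{2/(j-1)}$ then give (6).

*Step 2: growth of the total score.* We claim that

$$Y_j^{j+1}\le\kappa^jN A_j^j\,Y_{j-1}^j.\tag{7}$$

Since $|\mathcal M|\le N$, convexity gives

$$B_j^{1+1/j}\le N^{1/j}\sum_{m\in\mathcal M}\big(a_m^{(j)}\big)^{1+1/j}.$$

Divide by $B_{j-1}$, take expectations and use (5) to obtain

$$\mathbb E\big[B_j^{1+1/j}/B_{j-1}\big]\le\kappa N^{1/j}A_j.$$

Now write

$$B_j^{2/j}=\Big(\frac{B_j^{1+1/j}}{B_{j-1}}\Big)^{2/(j+1)}B_{j-1}^{2/(j+1)}.$$

For $j\ge2$, apply Hölder's inequality with exponents $(j+1)/2$ and $(j+1)/(j-1)$. For $j=1$, use $B_0\le Y_0$. In both cases,

$$Y_j^{2/j}\le\big(\kappa N^{1/j}A_jY_{j-1}\big)^{2/(j+1)},$$

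which is (7).

*Step 3: iteration.* Substituting (6) into (7) gives

$$Y_j\le\kappa\sqrt{V^*}\,N^{1/(j+1)}\,Y_{j-1}.$$

Thus $Y_{k-1}\le(\kappa\sqrt{V^*})^{k-1}N^{H_k}$. A final use of (6) yields

$$A_k\le\kappa N^{H_k/k}V^*.\tag{8}$$

*Step 4: averaging.* Let $\bar Z_m=\frac1k\sum_{j<k}Z_m^{(j)}$. Then $\hat q_m=\bar Z_m/(M\hat c_m)$, $\sum_m\bar Z_m\le1$ and $\mathbb E[\bar Z_m]\le\kappa\hat c_m$. By Cauchy–Schwarz,

$$V(\hat q)\le\sum_m\frac{\mathbb E[\bar Z_m]}{(M\hat c_m)^2}\le\kappa\sum_m\frac1{M^2\hat c_m}.$$

The arithmetic–geometric mean inequality gives

$$M\hat c_m\ge\Big(\prod_{j<k}M\hat c_m^{(j)}\Big)^{1/k}=\big(a_m^{(k)}\big)^{-1/k}.$$

Hence $\sum_m1/(M^2\hat c_m)\le A_k$, and (4) follows from (8). ∎

### D. Proof of Theorem 3

Let $\gamma=\sqrt{6\ln(2Mk/\alpha)/(n_0c_{\min})}\le1/(5k)$. Call pass $j$ *accurate* if $|\hat c_m^{(j)}/c_m^{(j)}-1|\le\gamma$ for all $m$.

After an accurate pass, $B_{j+1}\le B_j/(M\min_i\hat c_i^{(j)})$. Therefore,

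$$c_m^{(j+1)}\ge\frac{c_m^{(j)}}{\hat c_m^{(j)}}\min_i\hat c_i^{(j)}\ge(1-2\gamma)\min_ic_i^{(j)}.$$

If all passes before $j$ are accurate, then $c_m^{(j)}\ge(1-2k\gamma)c_{\min}\ge c_{\min}/2$. Conditionally on those passes, the $n_0$ observed shares of client $m$ are i.i.d. in $[0,1]$. By the multiplicative Chernoff bound, its estimate fails with probability at most

$$2\exp(-n_0c_{\min}\gamma^2/6)=\alpha/(Mk).$$

All passes are thus accurate with probability at least $1-\alpha$.

On this event, (4) holds with $\kappa=5/4$, so

$$V(\hat q)\le\hat V\le\tfrac{25}{16}N^{H_k/k}V^*.$$

Also $|M\mathbb E[\hat q_m]-1|\le\gamma/(1-\gamma)\le5\gamma/4\le1/4$. Lemma 2 with $V=\hat V$ and $\tau=5\gamma/4$ gives the result. ∎

### E. Proof of Theorem 4

*Step 1: parameters.* Put $n=\lfloor N/(2r)\rfloor\ge N/(4r)$. For $1\le j<r$, let $x_j$ be the largest power of two with $x_j^{j+1}\le n$.

For $0\le j<r$, let $\mathcal S_j$ be the set of products of subfamilies of $(x_{j+1},\dots,x_{r-1})$, including the empty product $1$. If $j\ge1$ and $s\in\mathcal S_j$, then both $s$ and $sx_j$ lie in $\mathcal S_{j-1}$. All these products are powers of two not exceeding $n^{(r-1)/2}$, so

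$$J:=|\mathcal S_0|\le\min\{2^r,\ r\log_2N\}.$$

Define

$$\theta=\frac1{rJ},\qquad D_j=n\prod_{i=1}^j\frac{\theta x_i}2,\qquad\lambda=D_{r-1}^{1/k}.$$

Since $x_i\ge n^{1/(i+1)}/2$ and $H_r\le r$,

$$D_{r-1}\ge n^{H_r}(\theta/4)^{r-1}\ge N^{H_r}\Lambda^{-r}.$$

It suffices to prove $\rho_k(N)\ge\lambda/36$. As $\rho_k(N)\ge1$, we may assume $\lambda\ge1$.

*Step 2: the law.* There is an event $e_s$ of weight $s^2$ for each $s\in\mathcal S_0$, and an event $e_\circ$ of weight $1/\lambda$. In each round, exactly one event $e$ occurs, with probability proportional to its weight $p_e$.

Clients form groups. Group $i$ has a mass $\mu_i$ and contains $rJN\mu_i$ clients. Event $e$ activates a uniformly chosen subset of $n_{ie}$ clients from group $i$, as follows.

| Group | Mass $\mu_i$ | Nonzero counts $n_{ie}$ |
|---|---|---|
| Target | $1$ | $1$ in $e_1$, and $1$ in $e_\circ$ |
| Resident of $e_1$ | $1$ | $n$ in $e_1$ |
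| Resident of $e_s$, $s\ne1$ | $\theta s$ | $n$ in $e_s$ |
| Link $(s,j)$, for $1\le j<r$ and $s\in\mathcal S_j$ | $\theta sx_j$ | $n$ in $e_s$, and $1$ in $e_{sx_j}$ |

If $x_j=1$, the two counts of the link are added. Every group has an integer size of at least $N$. Each event activates at most $rn+r\le N$ clients, so the law belongs to $\mathcal P_N$. The active set identifies the event through its resident group, or through the absence of one.

Let $\nu=\sum_i\mu_i$ and $W=\sum_ep_e$.

*Step 3: a good weighting.* Assign the target to $e_1$, each resident to its own event, and link $(s,j)$ to $e_{sx_j}$. Give each group positive weight only in its assigned event, with the constant value that makes it unbiased. If $u_e$ is the mass assigned to $e$, the variance factor is $(W/\nu^2)\sum_eu_e^2/p_e$.

At most $r-1$ links are assigned to $e_s$, each of mass $\theta s$. Thus $u_{e_1}\le2+1/J$, and $u_{e_s}\le s/J$ for $s\ne1$. Hence

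$$V^*\le\frac W{\nu^2}\Big[\Big(2+\frac1J\Big)^2+\frac{J-1}{J^2}\Big]\le\frac{9W}{\nu^2}.\tag{9}$$

*Step 4: the scores.* By symmetry, scores are constant on groups. Let $a_j(i)$ be the score of group $i$ in pass $j$, divided by $(W/\nu)^j$. Then (2) becomes

$$a_0(i)=1,\qquad b_j(e)=\sum_in_{ie}a_j(i),\qquad a_{j+1}(i)=\frac{\mu_i}{\sum_ep_en_{ie}/b_j(e)}.\tag{10}$$

We claim that

$$b_j(e_s)\ge D_js^{-j}\qquad(0\le j<r,\ s\in\mathcal S_j).\tag{11}$$

For $j=0$, the resident alone contributes $n=D_0$. For $j\ge1$, keep only the contribution of link $(s,j)$ and apply the induction hypothesis at $s$ and $sx_j$:

$$b_j(e_s)\ge\frac{n\,\theta sx_j}{ns^2/b_{j-1}(e_s)+(sx_j)^2/b_{j-1}(e_{sx_j})}\ge\frac{n\,\theta x_jD_{j-1}}{s^j\,(n+x_j^{j+1})}\ge D_js^{-j}.$$

The factors $n,\theta x_1/2,\dots,\theta x_{r-1}/2$ are nonincreasing. Therefore $D_j\ge D_{r-1}^{(j+1)/r}\ge\lambda^{j+1}$ for $j<r$. Moreover, (10) applied to the resident of $e_1$ gives $b_{j+1}(e_1)\ge b_j(e_1)$ for all $j$. Since $D_{r-1}=\lambda^k$, we conclude that

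$$b_j(e_1)\ge\lambda^{j+1}\qquad(0\le j<k).$$

For the target, (10) gives $a_{j+1}\le\lambda a_j$, so $b_j(e_\circ)\le\lambda^j$. It follows that

$$\frac{p_{e_\circ}}{b_j(e_\circ)}\ge\lambda^{-j-1}\ge\frac{p_{e_1}}{b_j(e_1)}\qquad(0\le j<k).\tag{12}$$

*Step 5: the variance.* By (12), at least half of each target client's mean share arises in $e_\circ$, in every pass $j<k$. Thus $\mathbb E[q_m\mathbf 1_{e_\circ}]\ge1/(2M)$ for every target client $m$ and every $q\in\mathcal Q_k$. The target contains a fraction $1/\nu$ of the clients, and $\Pr(e_\circ)=1/(\lambda W)$. Cauchy–Schwarz gives

$$V(q)\ge\frac{(1/(2\nu))^2}{\Pr(e_\circ)}=\frac{\lambda W}{4\nu^2}.$$

Together with (9), this yields $V(q)/V^*\ge\lambda/36$. ∎

### F. Proof of Theorem 5

*Step 1: the law.* Take groups $G_0,\dots,G_k$ of $N$ clients each, and put $U_j=G_j\cup\dots\cup G_k$. Let $n_i=R^{k-i}-R^{k-i-1}$ for $i<k$, and $n_k=1$. Exactly one of the following events occurs in each round, with probability proportional to its weight. All selections are uniform and independent.

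- Event $e_*$, of weight $1$, selects $n_i$ clients from each $G_i$.
- Event $e_j$, for $1\le j\le k$, has weight $p_j$. It selects $n_i$ clients from $G_i$ for each $i\le j-2$, and $R^{k-j+1}$ clients from $U_{\min\{j+1,k\}}$.

Every event activates $N$ clients. Set $p_k=1/R$ and $y_k=2$. For $j=k-1,\dots,1$, set

$$y_j=n_j\Big(1+\sum_{i\ge j+2}p_i\Big),\qquad p_j=\frac{(k-j)(y_j-y_{j+1})}{R^{k-j+1}}.$$

Downward induction gives $0\le p_j\le2k/R$. Indeed, the later weights are nonnegative and sum to at most $2k^2/R\le1$. Hence $y_{j+1}\le y_j\le2R^{k-j}$, where the case $j=k-1$ uses $R\ge3$.

*Step 2: balance.* Fix $1\le j\le k$. Sum the expected number of active clients of $G_i$ over $e_*,e_j,\dots,e_k$, with their weights. We claim that the sum is $y_j$ for every $i\ge j$.

For $j=k$, it is $1+p_kR=2$. For $j<k$ and $i>j$, downward induction gives $y_{j+1}+p_jR^{k-j+1}/(k-j)=y_j$. For $i=j<k$, only $e_*$ and the events $e_l$ with $l\ge j+2$ contribute, which gives $y_j$ by definition.

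*Step 3: labels.* Labels are constant on each group by symmetry. We show by induction that $\ell_j$ is constant on $U_j$.

If $\ell_{j-1}$ is constant on $U_{j-1}$, then $O_{j-1}$ is determined by the active counts in $G_0,\dots,G_{j-2}$. It therefore takes one common value in $e_*,e_j,\dots,e_k$. By Step 2, these events together contribute equally to $\ell_j(m)$ for all $m\in U_j$. Each remaining event $e_l$, with $l<j$, is invariant under permutations of $U_j$, and so also contributes equally.

*Step 4: the variance.* By Step 3, $O_{k-1}$ is the same in $e_*$ and $e_k$. A weighting of depth $k$ thus gives an active client $m\in G_k$ the same weight in both events. Since $p_kR=1$, this client is equally likely to be activated by either. At least half of $\mathbb E[q_m]$ therefore arises outside $e_*$.

The group $G_k$ contains a fraction $1/(k+1)$ of the clients, and the complement of $e_*$ has probability at most $2k^2/R$. By Cauchy–Schwarz,

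$$V(q)\ge\frac1{4(k+1)^2}\cdot\frac R{2k^2}\ge\frac R{32k^4}.$$

Finally, $e_*$ is the only event that meets every group, so it can be recognized from the active set. An unbiased weighting with constant total weight on $e_*$, and zero weight elsewhere, gives $V^*\le1/\Pr(e_*)\le2$. ∎
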